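# The cost of rotational symmetry in learning holomorphic operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Holomorphic operators with $\ell^p$-summable anisotropy can be learned from $m$ samples at the rate $m^{-s}$, where $s=1/p-1/2$. For fully-connected networks, the training problem has uncountably many minimizers that attain this rate up to logarithms. We ask whether a method can find one of them without a preferred basis of the latent space. Gradient descent from a Gaussian initialization has no such basis, since it commutes with rotations. For the usual whitened encoder, we determine the minimax error of all rotation-equivariant learners. With $m$ labels, $n\ge m$ inputs and latent dimension $d$, it equals
$$\min\{d,m\}^{-s}+\min\{1,d/n\}\,\min\{1,d/m\}^{2s}$$
up to a factor $m^{o(1)}$, for Hilbert-valued operators and polynomially bounded $n$. Without unlabelled inputs, the best exponent is therefore $\frac{4}{6-p}s<s$, and the best latent dimension is about $m^{4/(6-p)}$. About $m^{1/p+1/2}$ unlabelled inputs are necessary and sufficient to restore the exponent $s$. The loss occurs on one explicit quadratic functional, whatever the width, depth or training time.

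## 1 Introduction

Surrogate models for parametric PDEs must approximate an operator $F:\mathcal X\to\mathcal Y$ from a small number $m$ of solves. A common design encodes the input as a vector in $\mathbb R^d$, applies a neural network and decodes the result. Adcock, Dexter and Moraga [1] showed that this design is essentially optimal for holomorphic operators. For Hilbert-valued operators it achieves the error $m^{-s}$, $s=1/p-1/2$, up to logarithms, and no method does better. For fully-connected networks they showed that uncountably many minimizers of the training loss are this accurate. They left open whether standard training finds them [1, §6].

Two features of their setting matter here. The latent dimension $d$ grows almost linearly with $m$, or faster. Also, the encoder is *whitened*, so all latent coordinates have the same distribution. The early coordinates influence $F$ the most, but a dense first layer with Gaussian weights knows neither their order nor their directions. This suggests the following question.

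> What is the best rate for a method that commutes with rotations of the latent space, and which latent dimension attains it?

We also allow unlabelled inputs, because they cost no PDE solves.

### 1.1 Contributions

Let $n\ge m$ be the total number of inputs, write $a\wedge b=\min\{a,b\}$, and set
$$\Phi(m,n,d)=(d\wedge m)^{-s}+\Big(1\wedge\frac dn\Big)\Big(1\wedge\frac dm\Big)^{2s}.\tag{1.1}$$

1. (Theorem 3.1) We construct an equivariant learner whose error is at most $\Phi$ times an arbitrarily small power of $m$. It does not use the regularity of the operator.
2. (Theorem 4.1) We prove the matching lower bound, up to logarithms. Its second term holds for a single operator that does not depend on $m$, $n$, $d$ or the learner.
3. (Theorem 4.2) For the latent dimensions used in [1, Thm. 3.2], equivariant learners cannot even learn the first latent coordinate.
4. (Corollary 4.3) For $n=m$, the optimal equivariant exponent is exactly $\frac4{6-p}s$. For $n=m^\gamma$, it equals $s$ if and only if $\gamma\ge 1/p+1/2$.

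In particular, the question of [1, §6] has a negative answer for gradient descent with isotropic initialization and the encoder of [1].

### 1.2 Relation to previous work

The unrestricted optimal rates for holomorphic functions and operators are due to [1, 2]. Minimax rates under statistical noise were recently found in [13]. The survey [6] asks which rates fully trainable networks can achieve. The lower bounds in these works apply to all methods, so they cannot detect a loss caused by the training procedure.

Deriving lower bounds from rotation equivariance is an idea of Ng [16]. It was developed for quadratic classifiers in [15], for sparse linear targets in [11, 19, 20], and for computational hardness in [3]. The harm done by whitening is studied in [18]. We take from this literature the device of applying a random rotation to the problem. Theorem 4.2 is an analogue, for the cube, of a Gaussian result in [19].

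The sample complexity bounds in these works mostly use rotation-invariant inputs or specially chosen designs. The uniform measure on the cube behaves differently. Its samples reveal the coordinate axes approximately, as in the problem of learning a parallelepiped [10]. A sharp result must measure how this information combines with the information in the labels. This produces the factor $d/n$ in (1.1) and changes the exponent. To our knowledge, neither bound for (1.1) was known.

## 2 Notation, assumptions, setup and examples

### 2.1 Notation

Let $D=[-1,1]^{\mathbb N}$ and $D_d=[-1,1]^d$, with uniform probability measures $\varrho$ and $\varrho_d$, and let $[d]=\{1,\dots,d\}$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

Let $\mathcal Y\neq\{0\}$ be a real separable Banach space, and let $\|\cdot\|_q$ be the Bochner norm of $L^q_\varrho(D;\mathcal Y)$. A function on $\mathbb R^d$ is regarded as a function of the first $d$ variables of $D$.

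Given a summable sequence $b\ge0$, a sequence $\rho\ge1$ is *admissible* if
$$\sum_j\big((\rho_j+\rho_j^{-1})/2-1\big)b_j\le1 .$$
Let $\mathcal R(b)$ be the union, over admissible $\rho$, of the products of the filled Bernstein ellipses with parameters $\rho_j$. As in [1], $\mathcal H(b)$ consists of the maps $f:D\to\mathcal Y$ that extend holomorphically to $\mathcal R(b)$ with norm at most one there. Note that
$$\sum_jb_j|x_j|\le1+\sum_jb_j\qquad(x\in\mathcal R(b)).\tag{2.1}$$
For $0<p<1$, we write $\mathcal H_p$ for the class with $b_j=j^{-1/p}$.

### 2.2 Assumptions and setup

**Assumption 2.1.** Let $\mu$ be a probability measure on $\mathcal X$.

(A.I) A measurable map $\iota:\mathcal X\to\mathbb R^{\mathbb N}$ pushes $\mu$ forward to $\varrho$.

(A.II) $F=f\circ\iota$, where $f\in\mathcal H(b)$ and $b_j\le\beta j^{-1/p}$ for some $\beta>0$ and $0<p<1$.

(A.III) The encoder is $\iota_d$, which consists of the first $d$ components of $\iota$.

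The $L^2_\mu$-error of $\hat f\circ\iota_d$ is then $\|f-\hat f\|_2$, so we work with $f$. Let $x_1,\dots,x_n\sim\varrho$ be independent, and let $z_i\in D_d$ consist of the first $d$ entries of $x_i$. The data are
$$z_1,\dots,z_n\qquad\text{and}\qquad y_i=f(x_i),\quad i\in[m].$$
The setting of [1] corresponds to $n=m$.

**Definition 2.2 (Equivariant learner).** A *learner* $\mathcal A$ maps data in $(\mathbb R^d)^n\times\mathcal Y^m$ and an independent random seed to a function $\hat f:\mathbb R^d\to\mathcal Y$, in a jointly measurable way. It is *equivariant* if, for all data and all $U\in O(d)$, the random functions
$$\mathcal A(Uz_1,\dots,Uz_n;y)\circ U\qquad\text{and}\qquad\mathcal A(z_1,\dots,z_n;y)$$
have the same law.

### 2.3 Discussion of assumptions

For a random field $a_0+\sum_jc_jx_j\phi_j$, the map $\iota_d$ returns $(x_1,\dots,x_d)$. This is the encoder of [1] in the absence of encoding error. The Lipschitz condition on $\iota$ in [1] serves only to bound that error, so we omit it. Every sequence in the monotone $\ell^p$ space of [1] satisfies (A.II). Conversely, (A.II) places $b$ in that space for every exponent larger than $p$. Hence the unrestricted optimal exponent on $\mathcal H_p$ is $s$ when $\mathcal Y$ is a Hilbert space.

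**Example 2.3 (Gradient descent [15, 16]).** Consider a model $z\mapsto G_\theta(Wz)$, where $G_\theta$ contains the biases, the later layers and the decoder. Initialize $W$ with i.i.d. centred Gaussian entries, independently of $\theta$. The substitution $(z_i,W)\mapsto(Uz_i,WU^\top)$ preserves the initial law, the outputs and the gradient in $\theta$. It multiplies the gradient in $W$ on the right by $U^\top$. Hence full-batch and stochastic gradient descent are equivariant. This remains true with momentum, weight decay, any step-size schedule and early stopping.

**Example 2.4 (Exact minimizers).** Suppose that a network class and a penalty are invariant under rotations of the input. Let $\mathcal S$ be a measurable selection of minimizers of the penalized loss. If $U$ is Haar distributed, then $\mathcal S(Uz_1,\dots,Uz_n;y)\circ U$ is again a minimizer, and it defines an equivariant learner. So our lower bounds also limit every guarantee that holds for *all* minimizers over such a class.

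## 3 Main results I: upper bounds

**Theorem 3.1 (A near-optimal equivariant learner).** *Let $\mathcal Y$ be a Hilbert space and $0<\delta<1$. There are equivariant learners, depending on $m,n,d,\delta$ but not on $b$ or $p$, with the following property. Suppose that Assumption 2.1 holds, and let $\gamma\ge1$ and $0<\epsilon<1$. If $m\ge m_0(\beta,p,\gamma,\delta,\epsilon)$, $m\le n\le m^\gamma$ and $d\ge1$, then with probability at least $1-\epsilon$,*
$$\|f-\hat f\|_2\le m^{3\delta/p}\,\Phi(m,n,d).$$

The proofs of all theorems are in §§A–D. The terms of $\Phi$ have the following meaning. The first is the cost of truncating the input and of having only $m$ labels. For the second, the faces of the cube allow $n$ inputs to locate each axis to accuracy about $d/n$. The labels can correct about $k=m/d$ directions, since each has $d$ unknown entries. The part of $f$ that remains exposed to the misalignment has norm about $k^{-2s}$.

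The exponent here is $2s$ because a term that is linear in the uncorrected variables can be fitted in any basis. A typical exposed term is $x_ix_j$ with both $i,j>k$.

## 4 Main results II: lower bounds

For $k=1,2,4,\dots$, let $H_k$ be a $k\times k$ Hadamard matrix scaled to be orthogonal. Put $I_k=\{4k+1,\dots,5k\}$ and $J_k=\{5k+1,\dots,6k\}$. Fix a unit vector $y_0\in\mathcal Y$ and define
$$f_p(x)=c_p\Big(\sum_{j\ge1}j^{-1/p}x_j+\sum_{k=1,2,4,\dots}k^{1/2-2/p}\,x_{I_k}^\top H_kx_{J_k}\Big)y_0.\tag{4.1}$$
The expression in parentheses is bounded by $t+6^{2/p}t^2$, where $t=\sum_jj^{-1/p}|x_j|$. Let $1/c_p$ be the value of this bound at $t=1+\sum_jj^{-1/p}$. Then $f_p\in\mathcal H_p$ by (2.1).

**Theorem 4.1 (Lower bound for equivariant learners).** *Let $0<p,\epsilon<1$. There are $c,m_0>0$, depending only on $p$ and $\epsilon$, such that the following hold for all $n\ge m\ge m_0$ and $d\ge1$.*

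*(i) Every equivariant learner, trained on $f_p$, satisfies with probability at least $1-\epsilon$*
$$\|f_p-\hat f\|_2\ge c\Big(d^{-s}+(\log m)^{-2/p}\Big(1\wedge\frac dn\Big)\Big(1\wedge\frac dm\Big)^{2s}\Big).$$

*(ii) For every learner there is an $f\in\mathcal H_p$ such that $\|f-\hat f\|_2\ge cm^{-s}$ with probability at least $1-\epsilon$.*

In (i), the learner may be designed with full knowledge of $f_p$ and may use unlimited computation. Part (ii) is the familiar bound of [1, 2], in the form needed for random samples and a fixed target.

For $n=m$ and $d\approx m/\log^4m$, as in [1, Thm. 3.1], part (i) rules out every algebraic rate. The proof of [1, Thm. 3.2] uses $d\ge2m$, and there the failure is even simpler.

**Theorem 4.2 (No convergence for large latent dimension).** *There is a universal $c>0$ such that the following holds. Let $n\ge2$, $d\ge2n$ and $f(x)=x_1y_0/2$. Then every equivariant learner satisfies $\|f-\hat f\|_2\ge c$ with probability at least $c$.*

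This $f$ lies in $\mathcal H_p$ for every $p$. Both theorems hold for every $\mathcal Y$, and also in the weaker Pettis norm $\sup_{\|y^*\|\le1}\|y^*(f-\hat f)\|_2$.

Let $\theta_{m,n,d}$ be the infimum, over equivariant learners, of the supremum over $f\in\mathcal H_p$ of the median error.

**Corollary 4.3 (The optimal exponent).** *Let $\mathcal Y$ be a Hilbert space, $\gamma\ge1$ and $n=\lfloor m^\gamma\rfloor$. Then $\theta_{m,n,d}=m^{o(1)}\Phi(m,n,d)$ uniformly in $d$, and*
$$\inf_d\theta_{m,n,d}=m^{-s\min\{1,\frac{2s+\gamma}{3s+1}\}+o(1)}.$$
*For $\gamma=1$, the exponent is*
$$\frac4{6-p}\Big(\frac1p-\frac12\Big),$$
*and it is attained exactly when $d=m^{4/(6-p)+o(1)}$.*

*Proof.* The first claim follows from Theorems 3.1 and 4.1, since $\delta$ is arbitrary. The first term of (1.1) is nonincreasing in $d$ and the second is nondecreasing. If $\gamma\le s+1$, they balance when $d^{3s+1}=nm^{2s}$. If $\gamma>s+1$, then $d=m$ gives $\Phi\le 3m^{-s}$ for large $m$. Finally, $(2s+1)/(3s+1)=4/(6-p)$. ∎

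The affine diffusion example of [1] has $b_j\asymp j^{-3/2}$. On the corresponding class, symmetry reduces the rate from $m^{-1}$ to $m^{-3/4}$. For $p>5-\sqrt{17}\approx0.877$, equivariant learners with $n=m$ cannot even reach the Monte Carlo rate $m^{-1/2}$.

**Remark 4.4 (Active learning).** Choosing the sample points does not improve the unrestricted exponent [1, Thm. 4.1], but it does improve the equivariant one. Take $d\le m/2$ and choose $z_j=e_j$ for $j\in[d]$. The features $(\langle z_j,z\rangle)_{j\le d}$ are invariant under simultaneous rotations, and they reproduce $z$. Any learner can therefore be run equivariantly on the remaining samples.

## 5 Conclusions and limitations

With a whitened encoder, fully-connected networks have optimal minimizers, but no rotation-equivariant rule selects them reliably. We have determined the exact loss in the exponent, the best latent dimension and the amount of unlabelled data that removes the loss.

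There are several limitations. First, the learner of Theorem 3.1 is not gradient descent, and we do not claim that it is efficient. Gradient descent may do worse than $\Phi$. Second, the upper bound loses a factor $m^{o(1)}$ and requires a Hilbert space. Third, we use the exact uniform measure, whereas [1] allows quasi-uniform measures. Finally, the lower bounds do not cover anisotropic initializations, unwhitened encoders or coordinatewise optimizers such as Adam. In particular, they do not conflict with the experiments in [1], which use Adam with $d\le8$.

## A Overview of the proofs

### A.1 Additional notation

Multi-indices $\nu$ are finitely supported, and $|\nu|_1=\sum_j\nu_j$. The orthonormal tensor Legendre polynomials are $\Psi_\nu$, and $u_\nu=\|\Psi_\nu\|_\infty=\prod_j\sqrt{2\nu_j+1}$. We write $\|g\|_{\rm disc}$ for the root mean square of $g$ over a specified sample.

### A.2 Outline

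The learner of §B first draws a random orientation of the cube that contains the inputs. It then fits a polynomial while adjusting a few leading axes. The errors caused by the other axes are orthogonal on average, by sign symmetry.

In §C we rotate the cube slightly in all coordinate planes at once. The inputs carry little information about this rotation. By permutation symmetry, only a fraction of order $k/d$ of that information concerns a given set of $k$ axes. Yet an accurate learner would allow us to recover how those axes moved.

### A.3 Supporting lemmas

The first lemma follows Bonami's tensorization argument [5].

**Lemma A.1.** *A real polynomial $g=\sum c_\nu\Psi_\nu$ satisfies $\|g\|_4^2\le\sum u_\nu^6c_\nu^2$.*

*Proof.* In one variable, put $H=\|g-c_0\|_\infty$. Since $\sum_{i\ge1}(2i+1)^{-2}<1/4$, the Cauchy–Schwarz inequality gives $4H^2\le\sum_{i\ge1}u_i^6c_i^2$. As $g-c_0$ has mean zero,
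$$\|g\|_4^4\le c_0^4+6c_0^2H^2+4|c_0|H^3+H^4\le(c_0^2+4H^2)^2.$$
In several variables, expand $g$ in the last variable, with coefficient functions $g_i$. Then $\|g\|_4^2\le\|\sum u_i^6g_i^2\|_2\le\sum u_i^6\|g_i\|_4^2$, and induction applies. ∎

Part (b) of the next lemma is the small-ball method of [14].

**Lemma A.2.** *Let $\mathcal G$ be a union of at most $K$ families $\{g_\theta:\theta\in\mathbb R^P\}$. Suppose that each $g_\theta(z)$ is a real polynomial in $(\theta,z)$ of degree at most $\Delta\ge1$ in $\theta$. Put $v=P\log(2\Delta)+\log(2K/\epsilon)$ and draw $N\ge2$ independent points from $\varrho_d$. For a universal $C$, each of the following holds with probability at least $1-\epsilon$.*

*(a) Every $g\in\mathcal G$ with $|g|\le1$ on the sample satisfies $\varrho_d(|g|>1)\le Cv\log(N)/N$.*

*(b) If $N\ge C\Theta^8v$, every $g\in\mathcal G$ with $\|g\|_4\le\Theta\|g\|_2$ satisfies $\|g\|_2\le4\Theta^2\|g\|_{\rm disc}$.*

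*Proof.* By Warren's bound [12], any $i\ge P+1$ polynomials of degree at most $2\Delta$ in $P+1$ variables have at most $(16e\Delta i/(P+1))^{P+1}$ sign patterns. Hence the sets $\{g^2>t\}$, with $g\in\mathcal G$ and $t\in\mathbb R$, have VC dimension $O(P\log(2\Delta)+\log K)$. Part (a) is now the $\varepsilon$-net theorem [4].

For (b), with probability at least $1-\epsilon$ the empirical and true measures of all these sets differ by $O(\sqrt{v/N})$. This follows from [17, §8.3] and the bounded differences inequality. For $g\ne0$, the Paley–Zygmund inequality gives $\varrho_d(|g|>\|g\|_2/2)\ge\frac9{16}\Theta^{-4}$. So this set contains at least a fraction $\Theta^{-4}/4$ of the sample. ∎

## B Proof of Theorem 3.1

Throughout this section $m$ is large. We write $a\preceq a'$ if, for every $\vartheta>0$, we have $a\le Cm^\vartheta a'$ with $C$ independent of $m,n,d,f$ and of any running index.

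### B.1 Polynomial approximation

Put $\ell=\log m$ and
$$\kappa=1/\log\ell,\qquad J=\lceil\ell/\log\ell\rceil,\qquad\Delta=\ell\log\ell,\qquad\lambda_j=e^\kappa\max\{1,j/J\}.$$
Let $\lambda^\nu=\prod_j\lambda_j^{\nu_j}$ and $\Gamma(t)=\{\nu:\lambda^\nu\le t\}$. This set is downward closed, and its elements involve only variables $j\le Jt$. If $t\le m$, they also satisfy $|\nu|_1\le\Delta$. Write $f=\sum c_\nu\Psi_\nu$, and let $f_\Gamma$ be the partial sum over a set $\Gamma$.

**Lemma B.1.** *The following hold uniformly in $t$.*

*(a) $\#\Gamma(t)\preceq t$ for $0<t\le m$, and $\max_{\nu\in\Gamma(m)}u_\nu\preceq1$.*

*(b) $\|f-f_{\Gamma(t)}\|_2\preceq t^{-s}$ for $0<t\le m$.*

*(c) If $1\le t\le m^2$ and $\Lambda\subseteq\{\nu\in\Gamma(m):\lambda^\nu\ge t\}$, then*
$$\sum_{\nu,\nu'\in\Lambda,\ \nu\equiv\nu'\ ({\rm mod}\ 2)}\|c_\nu\|\,\|c_{\nu'}\|\preceq t^{-2s}.$$

*Proof.* For fixed $a\ge0$ and $\vartheta>0$,
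$$\sum_\nu u_\nu^a(\lambda^\nu)^{-1-\vartheta}\preceq1.\tag{B.1}$$
Indeed, this sum is a product over $j$. Each factor with $j\le2J$ is at most $(C/\kappa)^{1+a/2}$, and each other factor is at most $1+C(J/j)^{1+\vartheta}$. The logarithm of the product is $O(J\log(C/\kappa))=o(\ell)$. Since $a$ and $\vartheta$ are arbitrary, (a) follows.

We use two standard facts [7], [8, §3]. First, $\sum_\nu\|c_\nu\|\le C(\beta,p)$. Second, if $\rho$ is admissible and exceeds one on the support of $\nu$, then
$$\|c_\nu\|\le u_\nu\prod_{j:\nu_j>0}\frac{\pi\rho_j}{2(\rho_j-1)}\rho_j^{-\nu_j}.\tag{B.2}$$

Let $r=1/p$. If $|\nu|_1\le\Delta$, take $\rho_j=\lambda_j^r$ on the support of $\nu$ and $\rho_j=1$ elsewhere. This is admissible for large $m$, because $r>1$ and
$$\sum_jb_j(\rho_j-1)\le(e^{r\kappa}-1)\sum_jb_j+\beta e^{r\kappa}\Delta J^{-r}\to0.$$
The fraction in (B.2) is at most $C/\kappa$ for $j\le2J$. For $j>2J$ it is at most $\pi\le(2\nu_j+1)^{3/2}$. Therefore
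$$\|c_\nu\|\preceq u_\nu^4(\lambda^\nu)^{-r}\qquad(|\nu|_1\le\Delta).\tag{B.3}$$

For the other indices, take $\rho_j=1+cj^{(r-1)/2}$, which is admissible for a small $c=c(\beta,p)$. Since $\rho_j\to\infty$, (B.2) gives $\|c_\nu\|\le C(1+c)^{-|\nu|_1/2}$. By summability, $\sum_{|\nu|_1>\Delta}\|c_\nu\|^2\le C(1+c)^{-\Delta/2}$, which decays faster than every power of $m$. Together with (B.1), (B.3) and $2r=2s+1$, this proves (b).

For (c), parts (a) and (B.3) give $\|c_\nu\|\preceq t^{-s+\vartheta/2}(\lambda^\nu)^{-(1+\vartheta)/2}$ on $\Lambda$, for small $\vartheta>0$. Write $\nu=\sigma+2\alpha$ and $\nu'=\sigma+2\alpha'$, where $\sigma$ has entries in $\{0,1\}$. The sums over $\sigma$, $\alpha$ and $\alpha'$ are each bounded by (B.1). ∎

### B.2 Perturbing the axes

**Lemma B.2.** *There is a universal $c>0$ such that every unit vector $a\in\mathbb R^d$ satisfies*
$$\varrho_d(|\langle a,z\rangle|>1)\ge c\min_{j,\pm}|a\pm e_j|.$$

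*Proof.* Assume $a_1\ge a_2\ge\dots\ge0$, and put $t=(1-a_1^2)^{1/2}$. Then $a_1\ge1-t^2$ and $|a-e_1|\le\sqrt2\,t$.

Suppose that $0<t<1/8$. The variable $S=\sum_{j\ge2}a_jz_j$ is symmetric, with $\mathbb ES^2=t^2/3$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(S\ge t/4)\ge1/10$. Independently, $z_1\ge1-t/8$ with probability $t/16$. Together these events imply $\langle a,z\rangle>1$.

For $t\ge1/8$ it suffices to bound the probability below by a constant. If this failed, there would be a sequence of such vectors whose probabilities tend to zero. Pass to a subsequence that converges coordinatewise to some $a\in\ell^2$. The $j$th entries are at most $j^{-1/2}$. Characteristic functions therefore show that the sums converge in law to
$$\sum_ja_jz_j+\sqrt{(1-|a|^2)/3}\;G,$$
where $G$ is an independent standard Gaussian. This limit exceeds one with positive probability. That is clear if $|a|<1$. If $|a|=1$, it holds because $a_1<1$ forces $\sum a_j>1$. This contradicts the portmanteau theorem. ∎

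Call an $N\times d$ matrix a *selector* if its rows are $\pm e_j^\top$ with distinct indices $j$.

**Lemma B.3.** *Let $P$ be a selector, let the rows of $E\in\mathbb R^{N\times d}$ have norm at most $2\eta$, and let $\nu\in\Gamma(m)$ be supported in $[N]$. Then*
$$\Psi_\nu(Pz+Ez)=\sum_{i\ge0}T_i(z),\qquad T_i(z)=\sum_{|\alpha|_1=i}\frac{\partial^\alpha\Psi_\nu(Pz)}{\alpha!}(Ez)^\alpha,$$
*and $\|T_i\|_4\le u_\nu(4e\Delta^2\eta)^i$.*

*Proof.* Markov's inequality for polynomials gives $\|\partial^\alpha\Psi_\nu\|_\infty\le u_\nu\prod_j\nu_j^{2\alpha_j}$. Hence $|T_i|\le u_\nu(\sum_j\nu_j^2|(Ez)_j|)^i/i!$. Now apply Khintchine's inequality $\|(Ez)_j\|_{4i}\le2\eta\sqrt{4i}$ and the bound $i^{i/2}\le e^ii!$. ∎

### B.3 Construction of the learner

For a large universal $C_*$, set
$$m'=\lfloor m/2\rfloor,\qquad\eta=\frac{C_*d\log^2n}n,\qquad N=d\wedge\lfloor m^{1-\delta}\rfloor,\qquad k=\frac{m^{1-\delta}}d,$$
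$$\Gamma=\Gamma(N/J),\qquad\Gamma_0=\Gamma\cap\Gamma(k),\qquad\mathcal I=\{j\in[N]:\lambda_j\le k\}.$$
Indices in $\Gamma$ are supported in $[N]$, and those in $\Gamma_0$ are supported in $\mathcal I$. If $k<1$, both $\Gamma_0$ and $\mathcal I$ are empty. By Lemma B.1,
$$\#\Gamma+d\,\#\Gamma_0+d\,\#\mathcal I\preceq m^{1-\delta}.\tag{B.4}$$

Let $\mathcal M$ consist of the $N\times d$ matrices obtained from a selector by moving each row with index in $\mathcal I$ by at most $\eta$. For $M\in\mathcal M$, define
$$g_{M,a}(w)=\sum_{\nu\in\Gamma}a_\nu\Psi_\nu(Mw)+\sum_{\nu\in\Gamma_0}\sum_{j\le d}a_{\nu,j}\Psi_\nu(Mw)\sqrt3\,w_j .$$
The coefficients lie in $\mathcal Y$, and $\|a\|$ denotes their $\ell^2$-norm. Also let
$$\Omega=\{V\in O(d):Vz_i\in D_d\text{ for }m'<i\le n\}.$$

The learner returns zero if $\eta>m^{-\delta}$ or if $\Omega$ has Haar measure zero. Otherwise it proceeds as follows.

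1. Draw $V$ from Haar measure conditioned on $\Omega$.
2. Choose $M\in\mathcal M$ and $\|a\|\le1$ to minimize the root mean square of $y_i-g_{M,a}(Vz_i)$, $i\le m'$, to within $2^{-m}$. Use a fixed measurable rule applied to the pairs $(Vz_i,y_i)$.
3. Return $\hat f(z)=g_{M,a}(Vz)$.

Rotating the inputs by $U$ replaces $\Omega$ by $\Omega U^\top$, and hence $V$ by $VU^\top$ in law. So the learner is equivariant.

### B.4 Final arguments

If $\eta>m^{-\delta}$, then $\Phi\ge(1\wedge d/n)^{2/p}$ gives $\|f\|_2\le1\preceq m^{2\delta/p}\Phi$, which suffices. Assume from now on that $\eta\le m^{-\delta}$. In particular, $d\le n\le m^\gamma$. Almost surely $\Omega$ contains a neighbourhood of the identity. Discrete norms refer to the first $m'$ samples, which are independent of $V$.

*Step 1: The estimated axes.* Apply Lemma A.2(a) to linear functions, and then Lemma B.2. With probability at least $1-1/n$, every row of $V$ is within $\eta$ of some $\pm e_j$. Call this event $\mathcal E$. The indices $j$ are distinct, because the rows are orthonormal and $\eta<1/2$. On $\mathcal E$ there is thus a unique factorization
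$$V=\Pi R,\qquad|R^\top e_j-e_j|=|Re_j-e_j|\le\eta\quad(j\in[d]),$$
with $\Pi$ a signed permutation matrix. Off $\mathcal E$, let $R$ be the identity.

Let $\Sigma$ be a diagonal sign matrix. It preserves $\varrho_d$, so $V\Sigma$ has the law of $V$. On $\mathcal E$ we have $V\Sigma=(\Pi\Sigma)(\Sigma R\Sigma)$. Hence $\Sigma R\Sigma$ has the law of $R$.

*Step 2: A good candidate.* Split $\Gamma$ into three sets:

- $\Gamma_1$ contains the indices supported in $\mathcal I$.
- $\Gamma_2$ contains those of the form $\alpha+e_j$ with $\alpha\in\Gamma_0$ and $j\notin\mathcal I$. This representation is unique.
- $\Gamma_3$ contains the rest.

If $\nu\in\Gamma_3$, its support contains some $j\notin\mathcal I$, and $\nu-e_j\notin\Gamma_0$. Thus $\lambda_j>k$ and $\lambda^{\nu-e_j}>k$, so
$$\lambda^\nu\ge\max\{1,k\}^2\qquad(\nu\in\Gamma_3).\tag{B.5}$$

Let $\tilde R$ be $R$ with its $j$th row replaced by $e_j^\top$ for each $j\in\mathcal I$. On $\mathcal E$, let $M_*$ have $j$th row $(Ve_j)^\top$ for $j\in\mathcal I$, and $(\Pi e_j)^\top$ otherwise. Then $M_*\in\mathcal M$, and $M_*V$ consists of the first $N$ rows of $\tilde R$.

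Take $a_\nu=c_\nu$ on $\Gamma_1\cup\Gamma_3$ and $a_\nu=0$ on $\Gamma_2$. The terms of $f_{\Gamma_2}$ have the form $c_{\alpha+e_j}\Psi_\alpha(z)\sqrt3z_j$. The second sum in $g_{M_*,a}$ reproduces them exactly after the orthogonal substitution $z=V^\top w$. Hence $\|a\|\le\|f\|_2\le1$, and the candidate $f_*=g_{M_*,a}\circ V$ equals
$$f_*=f_\Gamma+\sum_{\nu\in\Gamma_3}c_\nu\zeta_\nu,\qquad\zeta_\nu(R,z)=\Psi_\nu(\tilde Rz)-\Psi_\nu(z).$$

Lemma B.3 gives $\|\zeta_\nu(R,\cdot)\|_2\preceq\eta$. The substitution $(R,z)\mapsto(\Sigma R\Sigma,\Sigma z)$ preserves the joint law and multiplies $\zeta_\nu$ by $\prod_j\Sigma_{jj}^{\nu_j}$. So $\mathbb E\zeta_\nu\zeta_{\nu'}=0$ unless $\nu\equiv\nu'\pmod2$. By Lemma B.1 and (B.5),
$$\mathbb E\,1_{\mathcal E}\|f-f_*\|_{\rm disc}^2=\mathbb E\,1_{\mathcal E}\|f-f_*\|_2^2\preceq N^{-2s}+\eta^2\max\{1,k\}^{-4s}\preceq m^{4s\delta}\Phi^2.\tag{B.6}$$

*Step 3: Stability.* Condition on $V$, with $\mathcal E$ holding. Consider $g=(g_{M,a}-g_{M',a'})\circ V$ with real coefficients and $\|a\|^2+\|a'\|^2=1$. The matrices $MV$ and $M'V$ have the form $P+E$ of Lemma B.3.

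Truncate all expansions from that lemma after order $i_0=\lceil(s+2)/\delta\rceil$, and call the result $g^\circ$. By (B.4) the coefficients have $\ell^1$-norm at most $m$. Hence $\|g-g^\circ\|_4\le m^{-s}$ for large $m$.

Every monomial of $g^\circ$ divides some $z^{\nu'+\alpha}$, where $\nu'$ is a relabelling of an index in $\Gamma$ and $|\alpha|_1\le i_0+1$. Its Legendre indices therefore have weight at most $3^{(i_0+1)/2}\max_\Gamma u_\nu\preceq1$. Lemma A.1 gives $\|g^\circ\|_4\le\Theta_0\|g^\circ\|_2$ with $1\le\Theta_0\preceq1$. It follows that either $\|g\|_2\le m^{-s}$ or $\|g\|_4\le3\Theta_0\|g\|_2$.

These functions $g$ lie in at most $(2d)^{2N}$ polynomial families. By (B.4), each has $\preceq m^{1-\delta}$ parameters, and the degree in the parameters is at most $\Delta+1$. So Lemma A.2(b) applies. With probability at least $1-1/m$,
$$\|g\|_2^2\le\Theta_1\|g\|_{\rm disc}^2+m^{-2s}(\|a\|^2+\|a'\|^2),\qquad\Theta_1\preceq1,\tag{B.7}$$
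for all $M,M'\in\mathcal M$. By homogeneity, this holds for all real $a,a'$. Summing over an orthonormal basis extends it to coefficients in $\mathcal Y$.

*Step 4: Conclusion.* By the choice of $\hat f$, we have $\|\hat f-f_*\|_{\rm disc}\le2\|f-f_*\|_{\rm disc}+2^{-m}$. Hence (B.7) gives
$$\|f-\hat f\|_2\le\|f-f_*\|_2+\sqrt{\Theta_1}\big(2\|f-f_*\|_{\rm disc}+2^{-m}\big)+2m^{-s}.$$
By (B.6) and Markov's inequality, the right side is $\preceq\epsilon^{-1/2}m^{2s\delta}\Phi$. The total failure probability is at most $\epsilon/2+2/m$. Since $2s<3/p$, the theorem follows. ∎

## C Proof of Theorem 4.1(i)

### C.1 Setup

Choose $y^*$ of norm one with $y^*(y_0)=1$. Multiplying scalar labels by $y_0$ and applying $y^*$ to the output turns a $\mathcal Y$-valued learner into a scalar one. This preserves equivariance, and the scalar error is at most the Pettis error. So we take $\mathcal Y=\mathbb R$ here and in §D. We also rescale, and write $f=f_p/c_p$. Constants $C$ in this section depend only on $p$.

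Write $x_{I_k}^\top H_kx_{J_k}=x^\top Q_kx$ with $Q_k$ symmetric, and put $\alpha_k=k^{-2s-1/2}$. The matrices $Q_k$ have disjoint supports, rank $2k$ and nonzero eigenvalues $\pm1/2$. Let $Q$ be the leading $d\times d$ block of $\sum\alpha_kQ_k$, and let $b=(j^{-1/p})_{j\le d}$. Then
$$\bar f(z):=\mathbb E[f\mid z]=\langle b,z\rangle+z^\top Qz,\qquad\|f-\hat f\|_2^2=\|f-\bar f\|_2^2+\|\bar f-\hat f\|_2^2.\tag{C.1}$$
The linear terms of $f$ give $\|f-\bar f\|_2\ge cd^{-s}$.

For symmetric $T$, the form $z^\top Tz$ has mean $\operatorname{tr}(T)/3$ and is orthogonal to all linear functions. A direct computation gives
$$\tfrac4{45}\|T\|_F^2\le\operatorname{Var}(z^\top Tz)\le\tfrac29\|T\|_F^2.\tag{C.2}$$

### C.2 The information bound

**Proposition C.1.** *There are $L,C_0,c>0$, depending only on $p$ and $\epsilon$, such that the following holds. Let $k$ be a power of two with $12Lk\le d$ and $kd\ge C_0m\log(2d)$. Then every equivariant learner satisfies*
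$$\|f-\hat f\|_2\ge c\,k^{-2s}\frac d{n+kd}$$
*with probability at least $1-\epsilon$.*

*Proof.* We use a large power of two $L$, a constant $C_1\ge1$ and small constants $c_0,c_1$, all fixed in Step 4. Put
$$M=n+\lceil C_1kd\rceil,\qquad\eta=c_0d/M\le c_0,\qquad\tau=c_1\eta k^{-2s}.$$

Let $A$ be an antisymmetric $d\times d$ matrix whose entries above the diagonal are independent and uniform on $\{\pm\eta/\sqrt d\}$. Let $R=e^A$. Extend the sample to $M$ independent points, all independent of $A$. Put $w_i=Rz_i$ and $W=(w_i)_{i\le M}$.

Let $K$ consist of the last $d'=\lfloor d/2\rfloor$ indices of $[d]$, and let $B=A_{K\times I_k}$. This block contains $kd'\ge kd/3$ independent signs. We write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy.

*Step 1: Information in the inputs.* Let $z\sim\varrho_d$ be independent of $A$, and let $w=Rz$. Then $\mathsf h(w\mid A)=d\log2$. Write the $j$th coordinate as $w_j=R_{jj}z_j+S$. Given $A$, the variable $S$ is independent of $z_j$, and
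$$\mathbb E[S^2\mid A]\le|(R^\top-\mathrm{Id})e_j|^2\le|Ae_j|^2\le\eta^2.$$
Integrating first over $z_j$ gives
$$\mathbb E(|w_j|-1)_+\le\mathbb E(|z_j|+|S|-1)_+\le\eta^2/2 .$$
Compare the law of $w_j$ with the density $e^{-(|t|-1)_+/\eta}/(2+2\eta)$. Gibbs' inequality yields
$$\mathsf h(w_j)\le\log(2+2\eta)+\eta/2\le\log2+2\eta.$$
By subadditivity of entropy, $\mathsf I(A;w)\le2d\eta$. The rotated samples are independent given $A$, so
$$\mathsf I(A;W)\le2Md\eta=2c_0d^2.$$

*Step 2: The share of one block.* The set $[d']$ contains $\lfloor d'/k\rfloor\ge d/(6k)$ consecutive disjoint intervals $I$ of length $k$, one of which is $I_k$. The corresponding blocks $A_{K\times I}$ are independent. Therefore
$$\sum_I\mathsf I(A_{K\times I};W)\le\mathsf I(A;W).$$
For every permutation matrix $\Pi$, the pair $(\Pi A\Pi^\top,\Pi W)$ has the law of $(A,W)$. So all terms of the sum are equal, and $\mathsf I(B;W)\le12c_0kd$.

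*Step 3: Information in the labels.* Let $j$ be the power of two in $(d,2d]$. The variable $x_j$ is not encoded, and it enters $f$ only through the term $j^{-1/p}x_j$. Hence $\mathsf h(y\mid A,W)\ge m\log(2j^{-1/p})$. Since $f$ is bounded, $\mathsf h(y\mid W)\le Cm$. Thus $\mathsf I(B;y\mid W)\le\mathsf I(A;y\mid W)\le Cm\log(2d)$, and
$$\mathsf I(B;W,y)\le(12c_0+C/C_0)kd.\tag{C.3}$$

*Step 4: An accurate learner reveals $B$.* Let $g=\mathcal A(w_1,\dots,w_n;y)$. By equivariance, $g\circ R$ has the law of $\hat f$. So the event $\|f-g\circ R\|_2\le\tau$ has probability
$$\pi_0:=\mathbb P(\|f-\hat f\|_2\le\tau).$$

Let $Q^{\rm lo}=\sum_{k'\le Lk}\alpha_{k'}Q_{k'}$, which has rank at most $4Lk$, and let $Q^{\rm hi}=Q-Q^{\rm lo}$. Define
$$\phi_A(w)=\langle e^Ab,w\rangle+w^\top\big(e^AQ^{\rm lo}e^{-A}+Q^{\rm hi}\big)w.$$
The function $\bar f-\phi_A\circ R$ is the quadratic form of the traceless matrix $Q^{\rm hi}-R^\top Q^{\rm hi}R$. Each column of $A$ has norm at most $\eta$. Writing $[\cdot,\cdot]$ for the commutator, (C.2) gives
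$$\|\bar f-\phi_A\circ R\|_2\le\|[A,Q^{\rm hi}]\|_F\le\sum_{k'>Lk}\alpha_{k'}\sqrt{2k'}\,\eta\le C\eta(Lk)^{-2s}.\tag{C.4}$$

Discrete norms now refer to $z_{n+1},\dots,z_M$, which are independent of $(A,g)$. Each of the following fails with probability at most $\epsilon/4$.

- We have $\|(g-\phi_A)\circ R\|_{\rm disc}\le2\epsilon^{-1/2}\|(g-\phi_A)\circ R\|_2$. This is Markov's inequality.
- We have $\|T\|_F\le C\|\langle v,z\rangle+z^\top Tz\|_{\rm disc}$ for all $v\in\mathbb R^d$ and all symmetric $T$ of rank at most $8Lk$. This follows from (C.2), Lemma A.1 and Lemma A.2(b) with $\Theta=27$ and $P\le17Lkd$, provided $C_1=C_1(L,\epsilon)$ is large.
- We have $\|A\|_{\rm op}^2\le C\eta^2/\epsilon$. This follows from the standard bound $\mathbb E\|A\|_{\rm op}^2\le C\eta^2$ [17, §4.4].

Let $\hat A$ minimize $\sum_{i>n}|g(w_i)-\phi_{\hat A}(w_i)|^2$ over the finitely many possible values of $A$, and put $\hat R=e^{\hat A}$. This estimator uses only $W$, $y$ and the seed.

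With probability at least $\pi_0-3\epsilon/4$, the three events above hold and $\|f-g\circ R\|_2\le\tau$. Assume this. Apply the second event to $(\phi_{\hat A}-\phi_A)\circ R$, and use the minimality of $\hat A$, (C.1) and (C.4). We obtain
$$\|\hat RQ^{\rm lo}\hat R^\top-RQ^{\rm lo}R^\top\|_F\le C\epsilon^{-1/2}(c_1+L^{-2s})\,\eta k^{-2s}.$$

We next isolate the scale $k$. Let $\chi$ be the odd function that vanishes on $[0,\alpha_k/4]\cup[\alpha_k,\infty)$, equals $1/2$ at $\alpha_k/2$ and is linear in between. Consecutive weights $\alpha_{k'}$ differ by a factor greater than two, so $\chi(Q^{\rm lo})=Q_k$. For symmetric $X$ and $Y$, expansion in their eigenbases gives
$$\|\chi(X)-\chi(Y)\|_F\le\operatorname{Lip}(\chi)\|X-Y\|_F .$$
Since $\operatorname{Lip}(\chi)=2/\alpha_k$,
$$\|\hat RQ_k\hat R^\top-RQ_kR^\top\|_F\le C\epsilon^{-1/2}(c_1+L^{-2s})\,\eta\sqrt k.$$
Moreover, Taylor's formula for $t\mapsto e^{tA}Q_ke^{-tA}$ gives
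$$\|RQ_kR^\top-Q_k-[A,Q_k]\|_F\le2\|A\|_{\rm op}^2\|Q_k\|_F\le C\epsilon^{-1}c_0\,\eta\sqrt k.$$

The $K\times J_k$ block of $Q_k+[A,Q_k]$ is $BH_k/2$. Define
$$\hat B=2(\hat RQ_k\hat R^\top)_{K\times J_k}H_k^\top .$$
We have $\|B\|_F\ge\eta\sqrt{k/3}$. Choose $L$ large and $c_0,c_1$ small, in terms of $p$ and $\epsilon$, and then choose $C_1$. The last two estimates give $\|\hat B-B\|_F\le\|B\|_F/2$. So at most a quarter of the entries of $\hat B$ have the wrong sign.

*Step 5: Fano's inequality.* By Hoeffding's inequality, a Hamming ball of radius $kd'/4$ contains at most a fraction $e^{-kd'/8}$ of all sign patterns. Fano's inequality for approximate recovery [9] and (C.3) give
$$\pi_0-\frac{3\epsilon}4\le\frac{\mathsf I(B;W,y)+\log2}{kd'/8}\le24\Big(12c_0+\frac{C+1}{C_0}\Big).$$
The right side is at most $\epsilon/4$ when $c_0$ is small and $C_0$ is large. Thus $\pi_0\le\epsilon$. Finally, $\tau\ge ck^{-2s}d/(n+kd)$. ∎

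### C.3 Final arguments

The bound $cd^{-s}$ follows from (C.1). If $d<m^{2/3}$, then $(d/m)^{2s}\le d^{-s}$, and there is nothing more to prove.

Otherwise, let $k\ge1$ be the smallest power of two with $kd\ge C_0m\log(2d)$. Treating $d\le m^2$ and $d>m^2$ separately, we find
$$\frac1k\ge\frac{c\,(1\wedge d/m)}{\log m}.$$
In particular $k=O(m^{1/3}\log m)$, so $12Lk\le d$ for large $m$. Since $n\ge m$, Proposition C.1 bounds the error below by
$$\frac c2\,k^{-2s}\Big(\frac dn\wedge\frac1k\Big)\ge c'(\log m)^{-2s-1}\Big(1\wedge\frac dm\Big)^{2s}\Big(1\wedge\frac dn\Big).$$
As $2s+1=2/p$, part (i) follows. ∎

## D Proofs of Theorems 4.1(ii) and 4.2

**Lemma D.1.** *Let $d\ge4$, let $E\subset\mathbb R^d$ be a subspace of dimension at most $d/2$, and let $P_E$ be its orthogonal projection. Let $\hat z(\cdot)$ be a jointly measurable random map into $\mathbb R^d$ such that the law of $\hat z(z)$ depends only on $(P_Ez,|z|)$. If $z\sim\varrho_d$ is independent of this map and $t_0=e^{-32}$, then*
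$$\mathbb P\big(|\hat z(z)-z|\le t_0\sqrt d\big)\le2^{-d}.$$

*Proof.* Let $l=\dim E^\perp$, so that $l-1\ge d/4$. Use polar coordinates in $E^\perp$. Fix $P_Ez$ and the radius $|z-P_Ez|$, which fixes the law of $\hat z(z)$. By monotonicity of the surface area of convex bodies, the part of a sphere inside a ball of radius $t_0\sqrt d$ has area at most that of the boundary of the ball.

A ball of radius $\sqrt d$ has volume at most $e^{\pi d}$ in every dimension, because $\int e^{-\pi|x|^2}dx=1$. Integrate over $|P_Ez|\le\sqrt d$ and over radii up to $\sqrt d$. The probability is at most $2^{-d}\,d\,e^{2\pi d}t_0^{l-1}\le2^{-d}$. ∎

*Proof of Theorem 4.1(ii).* Let $a$ be uniform on $D_{2m}$, and put
$$f_a(x)=c_p(2m)^{-1/p}\sum_{j\le2m}a_jx_j\in\mathcal H_p .$$
Given the sample points, the labels depend on $a$ only through $m$ linear functionals. The linear Legendre coefficients of $\hat f$ define an estimate $\hat a$ of $a$, where we set $\hat a=0$ if $\hat f\notin L^2$. By Bessel's inequality,
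$$\|f_a-\hat f\|_2\ge c_p(2m)^{-1/p}|a-\hat a|/\sqrt3 .$$
By Lemma D.1 in dimension $2m$, this is at least $cm^{-s}$ with probability at least $1-4^{-m}$. By Fubini's theorem, the same holds for some fixed $a$. ∎

*Proof of Theorem 4.2.* Let $E$ be the span of $z_1,\dots,z_n$. For each $j\in[d]$, run the learner on these inputs with the labels of the function $x\mapsto x_j/2$, using independent seeds. Let $\hat z_j(\cdot)$ be twice the output, clipped to $[-1,1]$.

Orthogonal maps that fix $E$ pointwise also fix the data. Given the inputs, the law of $\hat z(z)$ therefore depends only on $(P_Ez,|z|)$. Lemma D.1 gives
$$\sum_{j\le d}\mathbb E\|\hat z_j-x_j\|_2^2\ge t_0^2d/2.$$
Permutations are orthogonal and preserve $\varrho_d$, so the $d$ terms are equal. Since $\|\hat z_1-x_1\|_2^2\le4$, we conclude that
$$\mathbb P\big(\|\hat z_1-x_1\|_2\ge t_0/2\big)\ge t_0^2/16.$$
Clipping does not increase the error, so $\|f-\hat f\|_2\ge t_0/4$ on this event. ∎
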